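# Minimal realisations of dynamical structure functions by counting principal parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical structure function $[Q,P]$ describes how the measured nodes of a linear network act on one another. Yuan, Glover and Gonçalves based their minimal realisation method on two theorems, which give necessary conditions for a diagonal factor to cancel a zero or a pole of $[I-Q,P]$. a) We prove each theorem by one dimension count, with no state-space calculation. We assume only that the point concerned is not both a pole and a zero, and we also obtain the converse and the exact number of cancellations. b) When $[I-Q,P]$ has no common poles and zeros, adding these counts gives the minimal order as a finite minimum, for any multiplicities and over either the real or the complex numbers. Result b) replaces the optimality claim for their algorithm, which is false as stated in the arXiv version: in an example satisfying their assumptions, the algorithm returns at least five states although four suffice.

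## 1 INTRODUCTION

In many networks only some of the nodes can be measured. For a linear network
$$\dot x=Ax+Bu,\qquad y=[I_p\ \ 0]\,x \tag{1}$$
with $n$ states, the last $n-p$ states are hidden. The dynamical structure function $[Q,P]$ of Gonçalves and Warnick [2] records how each measured state depends on the other measured states and on the inputs. The least order of a system (1) with a given $[Q,P]$ tells us how many unmeasured nodes are needed to explain these dependencies.

Earlier work approached this order in three steps.

First, Yuan, Stan, Warnick and Gonçalves [3] reduced the problem to the choice of a diagonal transfer matrix. They treated the case in which $M=[I-Q,P]$ has simple poles and no zeros. See also [4] for a procedure covering a restricted class of systems.

Second, Yuan, Glover and Gonçalves [1] allowed zeros, assuming that the poles of $M$ are simple and distinct from its zeros. Their main results, Theorems 1 and 2 of [1], say which entries of a diagonal matrix $N$ must have a pole or a zero for a cancellation to occur in $NM$. The proofs construct Gilbert realisations of both factors, form the cascade, apply the eigenvector tests for controllability and observability, and eliminate the states by Schur complements.

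Third, [1] builds an algorithm on these two theorems. A further argument in three lemmas is used to relate the degree of $NM$ to the number of hidden states.

The contributions of this paper are:

a) a short proof of each of the two theorems of [1], under weaker hypotheses and with an exact count of the cancellations (Section 4.1);

b) a formula and an algorithm for the minimal order when $M$ has no common poles and zeros, obtained directly from these counts (Section 4.2);

c) an example in which Algorithm 1 of [1] is not minimal (Section 5), so that its optimality claim has to be corrected and cannot be reproved.

The method is classical. Describing cancellations through pole and zero modules goes back to Wyman and Sain [5]; see also [6]. The local degree and its relation to cancellation are developed in [7, Chapters 8 and 9]. The spaces used below are concrete versions of those objects. What we add is the observation that a diagonal factor reduces the count to the rank–nullity theorem, together with the resulting formula for the minimal order. No result of [1]–[7] is used in the proofs. All references to statements in [1] are to the arXiv version; we have not compared it with the journal version.

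We write $w[j]$ and $N[i,j]$ for entries of vectors and matrices. All functions of $s$ are rational, all dimensions are over $\mathbb C$, and $\mathbb K$ denotes $\mathbb R$ or $\mathbb C$.

## 2 DYNAMICAL STRUCTURE FUNCTIONS, POLES AND ZEROS

### 2.1 Definitions

Partition $A$ and $B$ in (1) according to the measured and hidden states. Eliminating the hidden states gives $sY=WY+VU$, where
$$[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2]. \tag{2}$$
Let $R$ be the diagonal part of $W$, and put
$$Q=(sI-R)^{-1}(W-R),\qquad P=(sI-R)^{-1}V. \tag{3}$$

**Definition 1.** The system (1) is a *realisation* of $[Q,P]$ if (2) and (3) hold. It is a realisation *over* $\mathbb K$ if $A$ and $B$ have entries in $\mathbb K$.

From now on $Q$ and $P$ are given real, strictly proper matrices, $Q$ has zero diagonal, and
$$M=[I-Q,\ P].$$
Since $M(\infty)=[I,0]$, the matrix $M$ has full normal row rank.

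### 2.2 Poles, zeros and principal parts

We use two textbook facts [8, Chapter 3].

1. Every rational matrix has a Smith–McMillan form
$$F=U_1\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}U_2,$$
with $U_1,U_2$ unimodular and $\Delta$ diagonal and nonsingular. The product of the monic denominators of $\Delta$ is the *pole polynomial* $\varphi_F$, and the product of its monic numerators is the *zero polynomial* $\zeta_F$.
2. A proper $F$ with coefficients in $\mathbb K$ has a minimal state-space realisation over $\mathbb K$. Its characteristic polynomial is $\varphi_F$, so its order is $\delta(F)=\deg\varphi_F$.

The poles and zeros of $F$ are the roots of $\varphi_F$ and $\zeta_F$, and they are *simple* if they are simple roots. We write $\delta_\lambda(F)$ for the multiplicity of $\lambda$ in $\varphi_F$. We use $\delta(F)=\sum_\lambda\delta_\lambda(F)$ for improper $F$ as well, where it counts only the finite poles.

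Suppose that $F$ has full normal row rank and that $\lambda$ is not a pole. Then $\lambda$ is a zero exactly when $v^TF(\lambda)=0$ for some $v\ne0$. Such a $v$ is a *direction* of the zero.

Fix $\lambda\in\mathbb C$, and call a function *regular* if it has no pole at $\lambda$. The *principal part* $\pi(f)$ consists of the negative powers in the Laurent expansion of $f$ at $\lambda$. Put
$$\mathcal P_\lambda(F)=\{\pi(Ff):\ f\text{ a regular vector}\}.$$

**Lemma 1.** *Let $F$ be a rational matrix.*

*(a) $\delta_\lambda(F)=\dim\mathcal P_\lambda(F)$.*

*(b) $\varphi_FF$ is polynomial. If $F$ has full normal row rank, then it has a right inverse $X$ such that $\zeta_FX$ is polynomial.*

**Proof.** See Appendix A. □

## 3 PROBLEM FORMULATION

**Problem 1.** Find the least order $n_{\mathbb K}$ of a realisation of $[Q,P]$ over $\mathbb K$, and a realisation of that order.

Call $D$ *admissible* if $D=sI-R$, where $R$ is proper and diagonal with coefficients in $\mathbb K$. Equivalently, $D$ is diagonal and each diagonal entry is a quotient of monic polynomials in $\mathbb K[s]$, the numerator having degree one more than the denominator. The following reduction is essentially that of [3] and [1].

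**Proposition 1.** *$n_{\mathbb K}=p+\min\delta(DM)$, the minimum being over admissible $D$. For a minimiser $D=sI-R$, a minimal realisation (2) of $[W,V]=[R+DQ,\ DP]$ solves Problem 1.*

**Proof.** See Appendix A. □

**Remark 1.** In [1], $D$ is divided by $s$ so that it has a state-space realisation. Proposition 6 and Appendix B of [1] then deal with the poles that this creates at the origin. Our argument applies to improper factors, so this step is not needed.

## 4 MAIN RESULTS AND ALGORITHM FOR A MINIMAL REALISATION

### 4.1 Analysis

Let $N=\operatorname{diag}(b_1/a_1,\dots,b_p/a_p)$, where $a_j,b_j$ are nonzero coprime polynomials for each $j$. The number of cancellations at $\lambda$ is
$$c_\lambda=\delta_\lambda(N)+\delta_\lambda(M)-\delta_\lambda(NM),$$
and we say that $\lambda$ is *cancelled* if $c_\lambda>0$.

This includes the meaning used in [1]. For proper $N$, the Kalman decomposition shows that $c_\lambda$ is the number of modes at $\lambda$ discarded when the cascade of minimal realisations of $M$ and $N$ is made minimal. A loss of controllability or observability at $\lambda$ therefore gives $c_\lambda>0$.

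We attach two spaces to $M$:
$$\mathcal P_\lambda=\mathcal P_\lambda(M),\qquad 
\mathcal Z_\lambda=\{w:\ w=\pi(w)\text{ and }w^TM\text{ is regular}\}.$$
For a space $\mathcal U$ of rational $p$-vectors and a tuple $a=(a_1,\dots,a_p)$ of polynomials, write
$$\mathcal U[a]=\{w\in\mathcal U:\ a_jw[j]\text{ is a polynomial for every }j\}.$$

Let $r_j\ge0$ be the order of the pole of $N[j,j]$ at $\lambda$. Since $N$ is diagonal, $\mathcal P_\lambda(N)$ consists of all principal parts whose $j$th entry has pole order at most $r_j$ for every $j$. In particular, $\mathcal Z_\lambda[a]=\mathcal Z_\lambda\cap\mathcal P_\lambda(N)$.

**Theorem 1.** *If $\lambda$ is not a pole of $M$, then $c_\lambda=\dim\mathcal Z_\lambda[a]$. In particular, such a $\lambda$ is cancelled if and only if it is a zero of $M$ with a direction $v$ such that $N[j,j]$ has a pole at $\lambda$ whenever $v[j]\neq0$.*

**Proof.** For regular $g$, the principal part $\pi(Ng)$ determines, and is determined by, the first $r_j$ Taylor coefficients of each $g[j]$. There are $\delta_\lambda(N)$ such coefficients. As $g$ runs over the vectors $Mf$ with $f$ regular, they fill a subspace of dimension $\delta_\lambda(NM)$, by Lemma 1(a). Hence $c_\lambda$ is the number of independent linear forms that vanish on this subspace.

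Each linear form in these coefficients is $g\mapsto\operatorname{Res}_\lambda(w^Tg)$ for a unique $w\in\mathcal P_\lambda(N)$. It vanishes on every $Mf$ exactly when $w^TM$ is regular. This proves the formula.

The coefficient of the most negative power in a nonzero $w\in\mathcal Z_\lambda[a]$ is a direction $v$ as in the statement. Conversely, such a $v$ gives $v/(s-\lambda)\in\mathcal Z_\lambda[a]$. □

**Theorem 2.** *If $\lambda$ is not a zero of $M$, then $c_\lambda=\dim\mathcal P_\lambda[b]$. In particular, suppose that such a $\lambda$ is a simple pole, and that $E$ spans the column space of the residue. Then $\lambda$ is cancelled if and only if $N(s)E$ vanishes at $\lambda$, that is, $N[j,j](\lambda)=0$ whenever $E[j]\ne0$.*

**Proof.** By Lemma 1(b), $M$ has a regular right inverse, so every regular vector has the form $Mf$ with $f$ regular. The vectors of this form are therefore exactly the sums $g+w$ with $g$ regular and $w\in\mathcal P_\lambda$. Hence
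$$\mathcal P_\lambda(NM)=\mathcal P_\lambda(N)+\{\pi(Nw):w\in\mathcal P_\lambda\}.$$

If $N[j,j]\,w[j]$ has a pole at $\lambda$, then its order exceeds $r_j$, because $w[j]$ is a nonzero principal part. Thus $\pi(Nw)$ lies in $\mathcal P_\lambda(N)$ exactly when $Nw$ is regular. As $a_j$ and $b_j$ are coprime, this means $w\in\mathcal P_\lambda[b]$. Rank–nullity now gives
$$\delta_\lambda(NM)=\delta_\lambda(N)+\delta_\lambda(M)-\dim\mathcal P_\lambda[b].$$

At a simple pole, $\mathcal P_\lambda$ is spanned by $E/(s-\lambda)$, which gives the last assertion. □

The two "only if" assertions are Theorems 1 and 2 of [1]. Assumption 1 of that paper ensures that a zero is not a pole and a pole is not a zero, so our hypotheses hold there.

**Remark 2.** If the direction of a zero is unique up to scale, Theorem 1 applies to that direction. If there are several independent directions, one may be cancelled while another survives. Theorem 1 then produces a direction that is cancelled, as does the proof in [1].

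If the zero disappears from $NM$ altogether, the condition holds for every direction $v$. Indeed, $NM$ then has a regular right inverse $X$, so $N^{-1}=MX$ and $v^TN^{-1}(\lambda)=0$.

### 4.2 Algorithm to find an optimal $D$

**Assumption 1.** No point is both a pole and a zero of $M$.

This is the assumption of [1] without the requirement that the poles be simple. Write
$$\varphi=\varphi_M,\quad \zeta=\zeta_M,\quad l=\deg\varphi,\quad 
\mathcal P=\bigoplus_\lambda\mathcal P_\lambda,\quad \mathcal Z=\bigoplus_\lambda\mathcal Z_\lambda .$$
By Lemma 1(b),
$$\varphi w\text{ is polynomial for }w\in\mathcal P,\qquad \zeta w\text{ is polynomial for }w\in\mathcal Z. \tag{4}$$
For the second statement, write $\zeta w^T=(w^TM)(\zeta X)$ with $w\in\mathcal Z_\lambda$.

In particular, $\mathcal P_\lambda=0$ away from the poles and $\mathcal Z_\lambda=0$ away from the zeros. The conditions defining $\mathcal Z[a]$ and $\mathcal P[b]$ apply separately at each point. So, under Assumption 1, summing Theorems 1 and 2 over $\lambda$ gives
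$$\delta(NM)=\sum_j\deg a_j+l-\dim\mathcal Z[a]-\dim\mathcal P[b]. \tag{5}$$

**Theorem 3.** *Under Assumption 1,*
$$n_{\mathbb K}=\min_{a,b}\Big\{\sum_{j=1}^p\max(\deg b_j,\,1+\deg a_j)+l-\dim\mathcal Z[a]-\dim\mathcal P[b]\Big\}, \tag{6}$$
*where $a_j$ and $b_j$ run over the monic divisors in $\mathbb K[s]$ of $\zeta$ and $\varphi$ respectively. If $(a,b)$ is a minimiser and $\sigma\in\mathbb R$ is not a root of $\varphi\zeta$, then*
$$D=\operatorname{diag}\big((s-\sigma)^{1+\deg a_j-\deg b_j}\,b_j/a_j\big) \tag{7}$$
*is a minimiser in Proposition 1.*

**Proof.** Write an admissible $D$ as $\operatorname{diag}(\hat b_j/\hat a_j)$ in lowest terms. Since $\deg\hat b_j=1+\deg\hat a_j$, equation (5) gives
$$p+\delta(DM)=\sum_j\deg\hat b_j+l-\dim\mathcal Z[\hat a]-\dim\mathcal P[\hat b]. \tag{8}$$
Put $a_j=\gcd(\hat a_j,\zeta)$ and $b_j=\gcd(\hat b_j,\varphi)$. By (4), $\mathcal Z[a]=\mathcal Z[\hat a]$ and $\mathcal P[b]=\mathcal P[\hat b]$. Also $\deg\hat b_j\ge\max(\deg b_j,1+\deg a_j)$. Hence (8) is at least the minimum in (6).

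Conversely, take any $(a,b)$ allowed in (6). The matrix (7) is admissible. Since $\varphi$, $\zeta$ and $s-\sigma$ are pairwise coprime, the two greatest common divisors return $a_j$ and $b_j$, and $\deg\hat b_j=\max(\deg b_j,1+\deg a_j)$. So (8) equals the cost of $(a,b)$ in (6). Proposition 1 completes the proof. □

**Algorithm 1** (minimal realisation under Assumption 1).

*Step 1.* Compute $\varphi$, $\zeta$, $\mathcal P$ and $\mathcal Z$. By (4), both spaces are finite-dimensional.

*Step 2.* Find a minimiser of (6) among the finitely many pairs $(a,b)$.

*Step 3.* Form $D$ from (7), and put $[W,V]=[sI-D+DQ,\ DP]$.

*Step 4.* Read $A$ and $B$ from a minimal realisation (2) of $[W,V]$.

For simple poles and zeros, Step 2 is a binary programme. Let the poles be $\lambda_i$, with vectors $E_i$ as in Theorem 2, and let the zeros be $\mu_t$, with directions $v_t$. Define binary matrices $T$ and $S$ by setting $T[i,j]=1$ exactly when $E_i[j]\ne0$, and $S[t,j]=1$ exactly when $v_t[j]\neq0$. Let $\omega_t$ be the number of nonzero entries of $v_t$.

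**Corollary 1.** *Suppose that Assumption 1 holds, and that all poles and zeros of $M$ are simple and lie in $\mathbb K$. Then*
$$n_{\mathbb K}=p+l-\max\Big\{\sum_i\xi_i-\sum_t(\omega_t-1)\eta_t:\ \ \xi^TT\le\mathbf 1^T+\eta^TS\Big\}, \tag{9}$$
*where $\xi$ and $\eta$ are binary vectors and the inequality is entrywise.*

**Proof.** The nonzero spaces $\mathcal P_\lambda$ and $\mathcal Z_\lambda$ are the lines spanned by $E_i/(s-\lambda_i)$ and $v_t/(s-\mu_t)$. The lines marked by $\xi$ and $\eta$ lie in $\mathcal P[b]$ and $\mathcal Z[a]$ exactly when, for every $j$,
$$\prod_i(s-\lambda_i)^{\xi_iT[i,j]}\ \text{ divides } b_j,\qquad \prod_t(s-\mu_t)^{\eta_tS[t,j]}\ \text{ divides } a_j .$$
Hence (6) is the minimum over $\xi,\eta$ of
$$\sum_j\max\big((\xi^TT)[j],\,1+(\eta^TS)[j]\big)+l-\sum_i\xi_i-\sum_t\eta_t .$$
If the constraint in (9) fails in column $j$, unmark a marked pole with $T[i,j]=1$. The first sum falls by at least one, so the cost does not rise. We may therefore impose the constraint, and the first sum becomes $p+\sum_t\omega_t\eta_t$. □

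**Remark 3.** Algorithm 1 of [1] cancels every zero, which amounts to fixing $\eta=\mathbf 1$, and then maximises $k=\sum_i\xi_i$. It treats the cancellation of a zero as free, whereas (9) shows that it costs $\omega_t-1$ states. This cost is always positive: each row of $M$ has an entry equal to $1$, so $\omega_t\geq2$. (The direction $[0,1,0]$ in Example 2 of [1] annihilates $[Q,P]$ at $-1$, but not $[I-Q,P]$.)

### 4.3 Special case: $M$ has no zeros

**Proposition 2.** *Suppose that $M$ has no zeros and that all its poles, of any multiplicity, lie in $\mathbb K$. Then a minimal realisation over $\mathbb K$ can be obtained with $R$ constant.*

**Proof.** Here every $a_j=1$. Take a minimiser of (6). If $\deg b_j\ge2$, remove a factor $s-\lambda$ from $b_j$. The sum in (6) falls by one. The dimension of $\mathcal P[b]$ falls by at most one, since the only new condition is $(b_jw[j])(\lambda)=0$. So we may assume that $\deg b_j\le1$ for all $j$. Every diagonal entry of (7) is then a monic linear polynomial. □

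For simple poles this is Proposition 7 of [1], which is due to [3].

**Remark 4.** The poles must lie in $\mathbb K$ for this conclusion to hold in general. For $p=1$, $Q=0$ and $P=1/(s^2+1)$, every real constant $R$ needs three states, while $D=(s^2+1)/s$ needs two.

## 5 EXAMPLE

The following example satisfies the assumptions of [1] and shows that the term $\omega_t-1$ in (9) changes the optimal choice. Let
$$Q=\begin{bmatrix}0&\frac1{s+2}&0\\[2pt]0&0&\frac2{s+3}\\[2pt]\frac3{s+4}&0&0\end{bmatrix},\qquad 
P=\frac1{s+5}\begin{bmatrix}1\\-1\\0\end{bmatrix}.$$

*Step 1.* The poles $-2,-3,-4,-5$ have residues of rank one, so $\varphi=(s+2)(s+3)(s+4)(s+5)$ and $l=4$. By the Smith–McMillan form, $\zeta$ divides $\varphi$ times each $3\times3$ minor of $M$. For columns $1,2,3$ and columns $2,3,4$, these products are
$$(s+5)\big((s+2)(s+3)(s+4)-6\big)\quad\text{and}\quad (s+1)(s+3)(s+4).$$
Their greatest common divisor is $s+1$. Since $[1,1,1]M(-1)=0$, we have $\zeta=s+1$. Thus
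$$T=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&0\end{bmatrix},\qquad S=[1\ \ 1\ \ 1],\qquad\omega_1=3.$$

*Step 2.* For $\eta=0$ the best value in (9) is $3$, attained at $\xi=(1,1,1,0)$. For $\eta=1$ it is $4-2=2$. Hence $n_{\mathbb R}=n_{\mathbb C}=3+4-3=4$.

*Steps 3 and 4.* The choice $D=\operatorname{diag}(s+2,s+3,s+4)$ gives the minimal realisation
$$A=\begin{bmatrix}-2&1&0&-3\\0&-3&2&2\\3&0&-4&0\\0&0&0&-5\end{bmatrix},\qquad B=\begin{bmatrix}1\\-1\\0\\1\end{bmatrix}.$$

Algorithm 1 of [1] instead cancels the zero, so all three diagonal entries of its $D$ have a pole at $-1$. It then cancels $k=4$ poles. By (5), the resulting realisation has at least $3+(3+4-1-4)=5$ states, and is not minimal. The expression $p+l-k$, which Section 5 of [1] uses for the order, gives $3$, and no realisation has that order.

## 6 CONCLUSION

The two cancellation theorems of [1] follow from counting principal parts. At any point that is not both a pole and a zero of $[I-Q,P]$, the count is exact for all multiplicities. When no point is both, the counts add up to a finite formula for the minimal order, which corrects the algorithm of [1]. Coinciding poles and zeros are excluded in [1] and are not treated here.

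## References

[1] Y. Yuan, K. Glover and J. Gonçalves. On minimal realisations of dynamical structure functions. arXiv:1409.0072, 2014. Journal version: *Automatica* 55 (2015), 159–164.

[2] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control* 53 (2008), 1670–1674.

[3] Y. Yuan, G.-B. Stan, S. Warnick and J. Gonçalves. Minimal realization of the dynamical structure function and its application to network reconstruction. arXiv:1209.3808, 2012.

[4] Y. Yuan, A. Rai, E. Yeung, G.-B. Stan, S. Warnick and J. Gonçalves. A minimal realization technique for the dynamical structure function of a class of LTI systems. *IEEE Transactions on Control of Network Systems*, doi:10.1109/TCNS.2015.2498468.

[5] B. F. Wyman and M. K. Sain. Exact sequences for pole-zero cancellation. Conference paper, 1981, 278–280.

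[6] G. Conte and A. M. Perdon. Zeros, poles and modules in linear system theory. In *Three Decades of Mathematical System Theory*, Lecture Notes in Control and Information Sciences 135, Springer, 1989, 79–100.

[7] H. Bart, I. Gohberg, M. A. Kaashoek and A. C. M. Ran. *Factorization of Matrix and Operator Functions: The State Space Method*. Birkhäuser, 2008.

[8] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## A Appendix: proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** (a) We may regard $\mathcal P_\lambda(F)$ as the space of vectors $Ff$, with $f$ regular, taken modulo regular vectors. A unimodular matrix acts bijectively on both rational and regular vectors, so $U_1$ and $U_2$ do not affect the dimension. For $\Delta$, the dimension is the sum of the pole orders of the diagonal entries, which is $\delta_\lambda(F)$.

(b) Both $\varphi_F\Delta$ and $\zeta_F\Delta^{-1}$ are polynomial. In the case of full row rank, take
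$$X=U_2^{-1}\begin{bmatrix}\Delta^{-1}\\0\end{bmatrix}U_1^{-1}.\qquad\square$$

**Proof of Proposition 1.** Given a realisation of order $n$, the matrix $D=sI-R$ is admissible, and (3) gives $DM=[sI-W,\ V]$. Adding a polynomial matrix or changing the signs of columns does not change $\mathcal P_\lambda(\cdot)$. Hence $\delta(DM)=\delta([W,V])$, which is at most $n-p$ by (2).

Conversely, let $D=sI-R$ be admissible, and put $[W,V]=[R+DQ,\ DP]$. This matrix is proper because $Q$ and $P$ are strictly proper. The diagonal part of $W$ is $R$ because $Q$ has zero diagonal, so (3) holds. A minimal realisation (2) of $[W,V]$ over $\mathbb K$ is therefore a realisation of $[Q,P]$, of order $p+\delta([W,V])=p+\delta(DM)$. □
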